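# An accelerated method of approximation for a zero of the sum of an m-accretive mapping and a local m-accretive mapping in $L^p$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inclusion $0\in Az+Bz$ for set-valued m-accretive mappings in $L^p$, $1<p<\infty$. Suppose that a solution exists and that $B$ is local, that is, monotone at almost every point of the measure space. We construct a resolvent splitting method with a nonlinear multiplier update. With step sizes in a compact subinterval of $(0,\infty)$, it converges strongly to a zero and a multiplier. If $A$ is strongly accretive, decreasing steps give the error $O(1/n)$ for $p\ge2$, as in Hilbert spaces, and $O(n^{1/p-3/2})$ for $p<2$. These exponents are optimal for deterministic methods on the larger class in which $A$ is required to be strongly accretive only at the solution. Locality cannot be dropped when $p\ne2$: in $L^p(0,1)$, no deterministic resolvent method converges, even weakly, to a zero and a multiplier for every solvable pair. We give applications to obstacle problems and Hammerstein equations.

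**Keywords** Accretive mapping, Extended solution set, $L^p$ spaces, Rate of convergence, Splitting, Strong convergence

## 1. Introduction

Let $X$ be the real space $L^p(\Omega,\mu)$ with norm $\|\cdot\|$, where $\mu$ is $\sigma$-finite, $1<p<\infty$ and $1/p+1/q=1$. Write $\langle f,g\rangle=\int fg\,d\mu$ and $jf=|f|^{p-2}f$. A mapping $A:X\to2^X$ is *accretive* if

$$\langle a-a',j(y-y')\rangle\ge0\quad\text{for all }(y,a),(y',a')\in Gph(A). \tag{1.1}$$

It is *$\sigma$-strongly accretive* if the left side is at least $\sigma\|y-y'\|^p$, where $\sigma>0$. An accretive mapping is *m-accretive* if its resolvent $J_{\lambda A}=(I+\lambda A)^{-1}$ is defined on all of $X$ for every $\lambda>0$. For $p=2$ these are the maximally monotone mappings.

Given m-accretive mappings $A$ and $B$, we wish to solve

$$0\in Az+Bz \tag{1.2}$$

using their resolvents separately. The zeros $z$, paired with their multipliers $w$, form the *extended solution set*

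$$S_e(A,B)=\{(z,w):w\in Bz,\ -w\in Az\}.$$

In Hilbert spaces the problem is well understood. In 1979, Lions and Mercier [14] and Passty [17] introduced the basic splitting methods. In 2008, Eckstein and Svaiter [10] showed that evaluating the two resolvents yields an affine function separating the current point from $S_e(A,B)$. Wega and Zegeye [20] combined these separators with a viscosity step and obtained strong convergence to a point of $S_e(A,B)$ for every solvable pair. See also the earlier best approximation method of [1]. If one mapping is strongly monotone, decreasing step sizes give the error $O(1/n)$ [4,7].

Outside Hilbert spaces much less is known. López et al. [15] proved convergence of forward-backward methods when one mapping is single-valued and inverse strongly accretive. Davydov et al. [8] treated Douglas–Rachford splitting for Lipschitz mappings in finite-dimensional $\ell_1$ and $\ell_\infty$ spaces. Combettes and Nguyen [6] extended projective splitting to monotone mappings from a reflexive space into its dual, a class different from (1.1).

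The Hilbert space proofs do not carry over. For $p\ne2$, the reflection $2J_{\lambda A}-I$ need not be nonexpansive. Moreover, in the natural analogue of the Eckstein–Svaiter separator, the coefficient of $w$ depends on the unknown $z$, so it gives no direction in which to move the multiplier.

**Question 1.** Can two set-valued m-accretive mappings in $L^p$ be split with the strong convergence and the speed available in Hilbert spaces?

We show that the answer depends on whether one of the mappings is *local* (Definition 2.1). Obstacle constraints and monotone superposition operators are local. Put

$$\gamma=1-\frac1p+\frac1{\max\{p,2\}}=\begin{cases}1,&p\ge2,\\[2pt] \frac32-\frac1p,&1<p<2.\end{cases} \tag{1.3}$$

Our results for solvable problems are as follows.

1. If $B$ is local and $A$ is strongly accretive, an explicit method has last-iterate error $O(n^{-\gamma})$ (Theorem 3.5). Neither mapping needs to be continuous or single-valued. The proof uses the accretivity of $A$ only at the solution, and under that hypothesis no deterministic method has a better exponent (Theorem 5.1).
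2. If $B$ is local and $A$ is any m-accretive mapping, a variant with step sizes bounded away from zero converges strongly to a point of $S_e(A,B)$ (Theorem 3.8).
3. If $p\neq2$ and locality is dropped, no deterministic resolvent method in $L^p(0,1)$ always converges weakly to a point of $S_e(A,B)$ (Theorem 5.4). Methods that respect the isometries of $L^p(0,1)$ or $\ell_p$ can miss the zero itself (Theorem 5.5).

We know of no published method with property 1 or 2 for $p\ne2$.

The new ingredient is the separator in Lemma 3.3, in which the coefficient of $w$ is known. We combine it with several established ideas: Tseng's correction step [19], mirror and Bregman updates [9,16], the decreasing steps of [4,7], and the anchoring arguments of Halpern [11] and Reich [18]. The negative results use the resisting oracle technique of [16].

## 2. Preliminaries

**Definition 2.1.** A mapping $B:X\to2^X$ is *local* if $(b-b')(x-x')\ge0$ almost everywhere, for all $(x,b),(x',b')\in Gph(B)$.

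A local mapping is accretive, and its inverse is local.

Let $\Phi(f)=\|f\|^p/p$ on $X$ and $\Phi^*(g)=\|g\|_q^q/q$ on $L^q$. Their gradients are $j$ and $j^{-1}$. Define

$$D(f,f')=\Phi(f)-\Phi(f')-\langle f-f',jf'\rangle=\Phi(f)-\langle f,jf'\rangle+\Phi^*(jf'),$$

$$R(w,g)=\Phi^*(jw+g)-\Phi^*(jw)-\langle w,g\rangle .$$

Thus $D(f,f')$ is nonnegative and is a convex function of $jf'$. If $jw'=jw+g$, then

$$D(w^*,w')=D(w^*,w)+\langle w-w^*,g\rangle+R(w,g). \tag{2.1}$$

We write $C_p$ for constants depending only on $p$. Young's inequality gives

$$\|w\|^p\le C_p\big(D(w^*,w)+\Phi(w^*)\big). \tag{2.2}$$

The next lemma collects standard facts. Its last part follows from scalar Taylor estimates and Hölder's inequality.

**Lemma 2.2** (cf. [21]). *The maps $j$ and $j^{-1}$ are uniformly continuous on bounded sets. For bounded sequences, $D(f_n,f_n')\to0$ implies $\|f_n-f_n'\|\to0$. Moreover,*

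$$R(w,g)\le\begin{cases}C_p\|g\|_q^q,&p\ge2,\\ C_p\big(\|g\|_q^q+\|w\|^{2-p}\|g\|_q^2\big),&p<2.\end{cases} \tag{2.3}$$

**Lemma 2.3** ([2, Section 3.1]). *An m-accretive mapping $A$ has closed graph and nonexpansive resolvents. If $N:X\to X$ is continuous and accretive, then $N$ and $A+N$ are m-accretive.*

**Lemma 2.4** ([12]). *For bounded sequences $\{f_k\},\{f_l'\}$ in $L^p$ and limits along a free ultrafilter,*
$$\lim_k\lim_l\|f_k+f_l'\|=\lim_l\lim_k\|f_k+f_l'\|.$$

**Lemma 2.5** ([22]). *Let $V_n\ge0$ and $V_{n+1}\le(1-\alpha_n)V_n+\alpha_n\delta_n$, where $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\limsup\delta_n\le0$. Then $V_n\to0$.*

**Lemma 2.6** (Lyapunov's theorem, see [13]). *Let $f_1,\dots,f_n$ be integrable on a finite nonatomic measure space, and let $\pi_1,\dots,\pi_m\ge0$ have sum $1$. There is a partition $F_1,\dots,F_m$ with $\int_{F_i}f_l=\pi_i\int f_l$ for all $i,l$.*

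## 3. Main results

In this section $B$ is local and m-accretive, and $S_e(A,B)\ne\emptyset$. Unless stated otherwise, $A$ is m-accretive.

**Algorithm 3.1.**

**Step 0:** Choose $z_0\in X$, set $w_0=0$, and fix one of the two rules in Step 3.

**Step 1:** Compute
$$\hat x_n=J_{\lambda_nB}(z_n+\lambda_nw_n),\qquad y_n=J_{\frac{\lambda_n}2A}\Big(\frac{z_n+\hat x_n-\lambda_nw_n}2\Big),\qquad x_n=J_{\lambda_nB}(y_n+\lambda_nw_n).$$

**Step 2:** Put
$$z_n^+=\tfrac12(z_n+y_n+x_n-\hat x_n),\qquad r_n=y_n-x_n,\qquad g_n=\tfrac{\lambda_n}2\,jr_n .$$

**Step 3:** Update by the chosen rule and return to Step 1.

*Rule I (accelerated).* Given $\sigma>0$ and $L\ge8p$, take
$$\lambda_n=\frac L{\sigma(n+L)},\qquad\alpha_n=\frac{4p}{n+L},\qquad\nu_n=L\lambda_n^p\,\alpha_n^{-p(1-\gamma)},$$
$$z_{n+1}=z_n^+,\qquad jw_{n+1}=(1-\alpha_n)(jw_n+g_n/\nu_n). \tag{3.1}$$

*Rule II (anchored).* Take $u\in X$, $\lambda_n\in[\underline\lambda,\bar\lambda]\subset(0,\infty)$, and $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Let $\rho_n$ be the largest $\rho\in\{1,\frac12,\frac14,\dots\}$ such that
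$$R(w_n,\rho g_n)\le\tfrac\rho4\|r_n\|^p+\alpha_n^2, \tag{3.2}$$
and set
$$z_{n+1}=\alpha_nu+(1-\alpha_n)\big(z_n+\rho_n(z_n^+-z_n)\big),\qquad jw_{n+1}=(1-\alpha_n)(jw_n+\rho_ng_n). \tag{3.3}$$

**Remark 3.2.** The updates are explicit, because $j^{-1}g=|g|^{q-2}g$. The test (3.2) holds for small $\rho$ and requires no resolvent. Define

$$\hat b_n=w_n+\frac{z_n-\hat x_n}{\lambda_n},\qquad b_n=w_n+\frac{r_n}{\lambda_n},\qquad a_n=\frac{2(z_n-y_n)}{\lambda_n}-\hat b_n .$$

Then $\hat b_n\in B\hat x_n$, $b_n\in Bx_n$, $a_n\in Ay_n$, and

$$z_n^+=z_n-\tfrac{\lambda_n}2(a_n+b_n)=y_n-\tfrac{\lambda_n}2(b_n-\hat b_n). \tag{3.4}$$

The next two lemmas use only the following property of $A$ at a point $(z^*,w^*)\in S_e(A,B)$:

$$\langle a+w^*,j(y-z^*)\rangle\ge\sigma\|y-z^*\|^p\quad\text{for all }(y,a)\in Gph(A). \tag{3.5}$$

It holds with $\sigma=0$ for every accretive $A$.

**Lemma 3.3.** *For $(x,b),(x',b')\in Gph(B)$ and every $y\in X$,*

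$$\langle b-b',\,j(y-x')-j(y-x)\rangle\ge0. \tag{3.6}$$

*Consequently, under (3.5), all $(y,a)\in Gph(A)$ and $(x,b)\in Gph(B)$ satisfy*

$$\langle a+b,j(y-z^*)\rangle-\langle b-w^*,j(y-x)\rangle\ge\sigma\|y-z^*\|^p. \tag{3.7}$$

**Proof.** The function $t\mapsto|t|^{p-2}t$ is strictly increasing. Hence $j(y-x')-j(y-x)$ has the sign of $x-x'$ at every point, and locality gives (3.6). Take $(x',b')=(z^*,w^*)$ and add (3.5). $\square$

**Lemma 3.4.** *Assume (3.5) with $\sigma\ge0$, and put $D_n=D(z_n-z^*,y_n-z^*)$. Then $\|z_n^+-y_n\|\le\frac12\|z_n-y_n\|$ and*

$$\Phi(z_n^+-z^*)+\langle w_n-w^*,g_n\rangle+\tfrac12\big(\|r_n\|^p+D_n+\sigma\lambda_n\|y_n-z^*\|^p\big)\le\Phi(z_n-z^*). \tag{3.8}$$

**Proof.** We omit the index $n$. The functions $x-\hat x$ and $\lambda(b-\hat b)$ have nonnegative product, and their sum is $y-z$. By (3.4), it follows that $z^+=y+t(z-y)$ for a measurable function $t$ with values in $[0,\frac12]$. This proves the first assertion.

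The integrand of $D$ is nonnegative, is convex in its first argument, and vanishes on the diagonal. Therefore $D(z^+-z^*,y-z^*)\le D_n/2$. Using (3.4) again, we obtain

$$\begin{aligned}\tfrac\lambda2\langle a+b,j(y-z^*)\rangle&=\Phi(z-z^*)-\Phi(z^+-z^*)-D_n+D(z^+-z^*,y-z^*)\\&\le\Phi(z-z^*)-\Phi(z^+-z^*)-\tfrac12D_n .\end{aligned}$$

Also $\frac\lambda2\langle b-w^*,jr\rangle=\langle w-w^*,g\rangle+\frac12\|r\|^p$. Multiplying (3.7) by $\lambda/2$ now gives (3.8). $\square$

We can now prove the main theorem.

**Theorem 3.5.** *For each $1<p<\infty$ there is a constant $L_p$ with the following property. Let $B$ be local and m-accretive, let $A$ be m-accretive and $\sigma$-strongly accretive, and let $(z^*,w^*)\in S_e(A,B)$. Then Algorithm 3.1 with Rule I and $L\ge L_p$ satisfies*

$$\|z_n-z^*\|\le C\left(\frac{\|w^*\|}{\sigma\,n^{\gamma}}+\frac{\|z_0-z^*\|}{n^2}\right),\qquad n\ge1, \tag{3.9}$$

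*where $\gamma$ is given by (1.3) and $C$ depends only on $p$ and $L$.*

*The same estimate holds if $A$ merely satisfies (3.5) with $\sigma>0$ and each $I+\lambda A$ is onto, with $y_n$ any value of the resolvent in Step 1.*

**Proof.** Write $E_n=\Phi(z_n-z^*)$ and $\Delta_n=D(w^*,w_n)$.

**Step 1. The primal estimate.** Put $s=\|z_n-z^*\|$ and $t=\|y_n-z^*\|$. Hölder's and Young's inequalities give

$$D_n\ge\frac{s^p}p-st^{p-1}+\frac{t^p}q,\qquad st^{p-1}\le(1+q)^{1-p}\frac{s^p}p+(1+q)\frac{t^p}q .$$

Hence $D_n+t^p\ge\kappa E_n$, where $\kappa=1-(1+q)^{1-p}\in(0,1)$. Let $L\ge8p/\kappa$. Then $\sigma\lambda_n\le1$ and $\alpha_n\le\kappa\sigma\lambda_n/2\le\frac12$. Thus (3.8) yields

$$E_{n+1}+\langle w_n-w^*,g_n\rangle+\tfrac12\|r_n\|^p\le(1-\alpha_n)E_n. \tag{3.10}$$

**Step 2. The dual estimate.** We use (3.1), the convexity of $D(w^*,w)$ in $jw$, the equality $D(w^*,0)=\Phi(w^*)$, and (2.1). They give

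$$\frac{\nu_n}{1-\alpha_n}\Delta_{n+1}\le\nu_n\Delta_n+\langle w_n-w^*,g_n\rangle+\nu_nR(w_n,g_n/\nu_n)+2\alpha_n\nu_n\Phi(w^*). \tag{3.11}$$

**Step 3. The remainder.** We claim that, for $L$ large enough depending only on $p$,

$$\nu_nR(w_n,g_n/\nu_n)\le\tfrac12\|r_n\|^p+\tfrac12\alpha_n\nu_n\big(\Delta_n+\Phi(w^*)\big). \tag{3.12}$$

Since $\|g_n\|_q\le\lambda_n\|r_n\|^{p-1}$ and $\nu_n\ge L\lambda_n^p$, we have

$$\nu_n\|g_n/\nu_n\|_q^q\le(\lambda_n^p/\nu_n)^{q-1}\|r_n\|^p\le L^{1-q}\|r_n\|^p .$$

By (2.3), this proves the claim for $p\ge2$. For $p<2$ we have $\nu_n=L\lambda_n^p\alpha_n^{p/2-1}$, and the other term in (2.3) satisfies

$$\begin{aligned}\nu_n\|w_n\|^{2-p}\|g_n/\nu_n\|_q^2&\le\frac{\lambda_n^2}{\nu_n}\|w_n\|^{2-p}\|r_n\|^{2p-2}\\&=L^{-2/p}\big(\alpha_n\nu_n\|w_n\|^p\big)^{\frac{2-p}p}\big(\|r_n\|^p\big)^{\frac{2p-2}p}\\&\le L^{-2/p}\big(\alpha_n\nu_n\|w_n\|^p+\|r_n\|^p\big).\end{aligned}$$

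The last inequality holds because the two exponents are positive and add up to $1$. Together with (2.2), this proves (3.12).

**Step 4. The recursion.** Let $V_n=E_n+\nu_n\Delta_n/(1-\alpha_n)$. We have $\nu_n=C\sigma^{-p}(n+L)^{-p\gamma}$, so the sequence $\nu_n/(1-\alpha_n)$ decreases. When we add (3.10), (3.11) and (3.12), the terms containing $g_n$ and $r_n$ cancel. This leaves

$$V_{n+1}\le\Big(1-\frac{\alpha_n}2\Big)V_n+3\alpha_n\nu_n\Phi(w^*).$$

Put $m=n+L$. Bernoulli's inequality gives $1-2p/m\le(m/(m+1))^{2p}$, and so

$$(m+1)^{2p}V_{n+1}\le m^{2p}V_n+C\sigma^{-p}\|w^*\|^p\,m^{2p-1-p\gamma}.$$

Summing, and using $\Delta_0=\Phi(w^*)$, we find

$$E_n\le V_n\le C\big(n^{-2p}\|z_0-z^*\|^p+n^{-p\gamma}\sigma^{-p}\|w^*\|^p\big).$$

Taking $p$-th roots proves (3.9). Only (3.5) was used about $A$, so the last assertion follows as well. $\square$

**Remark 3.6.** If $w_n$ is kept equal to $0$, the scheme is a penalty method, and (3.10) gives only the exponent $1-1/p$. The multiplier update adds $1/\max\{p,2\}$ to it. In particular, $\gamma>1/2$ for every $p>1$.

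We next remove strong accretivity. Call $\{(y_k,b_k)\}$ an *approximating sequence* if it is bounded and there are $a_k\in Ay_k$ and $x_k\in B^{-1}b_k$ with $a_k+b_k\to0$ and $y_k-x_k\to0$.

**Lemma 3.7.** *For each $u\in X$ there is a unique $(z^*,w^*)\in S_e(A,B)$ such that*

$$G(z,w):=\langle u-z^*,j(z-z^*)\rangle+\langle w^*-w,jw^*\rangle\le0\quad\text{for all }(z,w)\in S_e(A,B). \tag{3.13}$$

*Moreover, $\limsup_kG(y_k,b_k)\le0$ for every approximating sequence.*

**Proof.** For $t\in(0,1]$ let $\varepsilon=t^{1/(p-1)}$. The mapping $B_\varepsilon=(I-J_{\varepsilon B})/\varepsilon$ is Lipschitz and accretive. By Lemma 2.3 there is $(y^t,a^t)\in Gph(A)$ with $a^t+B_\varepsilon y^t=t(u-y^t)$. Put $x^t=J_{\varepsilon B}y^t$ and $b^t=B_\varepsilon y^t\in Bx^t$. Then $j(y^t-x^t)=t\,jb^t$.

Let $\{(y_k,b_k)\}$ be an approximating sequence. By (1.1) and (3.6),

$$\langle a^t-a_k,j(y^t-y_k)\rangle+\langle b^t-b_k,j(y^t-x_k)-j(y^t-x^t)\rangle\ge0.$$

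Letting $k\to\infty$ and dividing by $t$, we get

$$\limsup_k\big[\langle y^t-u,j(y^t-y_k)\rangle+\langle b^t-b_k,jb^t\rangle\big]\le0. \tag{3.14}$$

Applied to a constant sequence in $S_e(A,B)$, this shows that the family $\{(y^t,b^t)\}$ is bounded. Hence $(\eta_k,\beta_k):=(y^{1/k},b^{1/k})$ is itself an approximating sequence.

Take limits along a free ultrafilter. Let $w^*$ be the weak limit of $\beta_k$, and let

$$\Gamma=\lim_l\lim_k\langle\eta_l-u,j(\eta_l-\eta_k)\rangle .$$

As $s\to0$, the quotient $[\Phi(\eta_l+s(\eta_l-u)-\eta_k)-\Phi(\eta_l-\eta_k)]/s$ tends to the pairing above, uniformly in $k$ and $l$. Lemma 2.4 therefore allows us to interchange the two limits. After renaming the indices,

$$\Gamma=\lim_l\lim_k\langle\eta_k-u,j(\eta_k-\eta_l)\rangle .$$

Adding the two expressions gives $2\Gamma=\lim_l\lim_k\|\eta_l-\eta_k\|^p$. Thus (3.14) implies

$$\tfrac12\lim_l\lim_k\|\eta_l-\eta_k\|^p+\lim_l\langle\beta_l-w^*,j\beta_l-jw^*\rangle\le0 .$$

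Both terms are nonnegative, so both vanish. By completeness and Lemma 2.2, $(\eta_k,\beta_k)$ converges in norm along the ultrafilter to some $(z^*,w^*)$. The graphs are closed, so this point lies in $S_e(A,B)$.

Now take any approximating sequence in (3.14), and let $t=1/l\to0$ along the ultrafilter. This gives $\limsup_kG(y_k,b_k)\le0$, and in particular (3.13). If $(z',w')$ is another point with property (3.13), adding the two inequalities gives

$$\|z'-z^*\|^p+\langle w'-w^*,jw'-jw^*\rangle\le0,$$

which proves uniqueness. $\square$

**Theorem 3.8.** *Let $1<p<\infty$. Let $A$ and $B$ be m-accretive, with $B$ local, and suppose that (1.2) has a solution. Then the sequence $(z_n,w_n)$ of Algorithm 3.1 with Rule II converges strongly to the point $(z^*,w^*)\in S_e(A,B)$ determined by (3.13).*

**Proof.** Let $V(z,w)=\Phi(z-z^*)+D(w^*,w)$ and $V_n=V(z_n,w_n)$. As a function of $(z,jw)$, $V$ is convex and has gradient $(j(z-z^*),w-w^*)$.

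**Step 1. The iterates are bounded.** Put $z_n'=z_n+\rho_n(z_n^+-z_n)$ and $jw_n'=jw_n+\rho_ng_n$. By the convexity of $\Phi$, (3.8), (2.1) and (3.2),

$$V(z_n',w_n')\le V_n-e_n+\alpha_n^2,\qquad e_n:=\rho_n\big(\tfrac14\|r_n\|^p+\tfrac12D_n\big).$$

It follows that $V_{n+1}\le(1-\alpha_n)V_n+\alpha_n(V(u,0)+1)$. Hence $\{V_n\}$ is bounded, and so is $\{(z_n,w_n)\}$ by (2.2). The three resolvents in Step 1 of the algorithm return $z^*$ when started from $(z^*,w^*)$. They are nonexpansive, so $\{\hat x_n\}$, $\{y_n\}$ and $\{x_n\}$ are bounded too.

**Step 2. A recursion.** In the variables $(z,jw)$, apply the gradient inequality at $(z_{n+1},jw_{n+1})$, comparing with the point $\alpha_n(z^*,jw^*)+(1-\alpha_n)(z_n',jw_n')$. Since $V(z^*,w^*)=0$, we obtain

$$V_{n+1}\le(1-\alpha_n)V(z_n',w_n')+\alpha_nG(z_{n+1},w_{n+1})\le(1-\alpha_n)V_n+\alpha_n\delta_n,$$

where $\delta_n=G(z_{n+1},w_{n+1})+\alpha_n-(1-\alpha_n)e_n/\alpha_n$.

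**Step 3. We show that $\limsup\delta_n\le0$.** Suppose that $\delta_n\ge\varepsilon>0$ along a subsequence, and restrict $n$ to it. Then $e_n=O(\alpha_n)$. We claim that $r_n\to0$ and $D_n\to0$.

This is clear for the indices with $\rho_n=1$. For the other indices, (3.2) fails at $2\rho_n$, so

$$R(w_n,2\rho_ng_n)>\tfrac12\rho_n\|r_n\|^p+\alpha_n^2 .$$

If $p\ge2$, the left side is at most $C\rho_n^q\|r_n\|^p$. Then $\rho_n$ is bounded away from zero, and the claim follows. If $p<2$, the left side is at most $C\rho_n^2\|r_n\|^{2p-2}$ by boundedness. Hence, for some $c>0$,

$$\rho_n\ge c\|r_n\|^{2-p}\quad\text{and}\quad\rho_n\|r_n\|^{p-1}\ge c\,\alpha_n .$$

The first bound gives $\|r_n\|^2=O(\alpha_n)$. The second gives $D_n=O(\|r_n\|^{p-1})$. This proves the claim.

Lemmas 2.2 and 3.4 now give $z_n-y_n\to0$ and $z_n^+-z_n\to0$. By Remark 3.2, $a_n+b_n\to0$ and $b_n-w_n\to0$. Thus $\{(y_n,b_n)\}$ is an approximating sequence. From (3.3) we also have $z_{n+1}-y_n\to0$ and $w_{n+1}-b_n\to0$. Lemma 3.7 gives $\limsup G(z_{n+1},w_{n+1})\le0$, which contradicts $\delta_n\ge\varepsilon$.

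By Lemma 2.5, $V_n\to0$. Therefore $z_n\to z^*$ and $w_n\to w^*$. $\square$

**Remark 3.9.** For $p=2$ locality is not needed. Indeed, (3.6) is then the monotonicity of $B$, and Lemma 3.4 follows from the nonexpansiveness of $I-J_{\lambda B}$. The limit in Theorem 3.8 is the projection of $(u,0)$ onto $S_e(A,B)$. For $u=0$ it is the minimum-norm point obtained in [20, Theorem 3.11].

## 4. Application

### 4.1 Application to obstacle problems

Let $T$ be m-accretive in $X$ and let $f,\psi\in X$. The obstacle problem asks for $z,g\in X$ such that

$$g\in z+Tz-f,\qquad z\ge\psi,\qquad g\ge0,\qquad g(z-\psi)=0. \tag{4.1}$$

The mapping $Az=z+Tz-f$ is m-accretive and $1$-strongly accretive, and one resolvent of $A$ costs one resolvent of $T$. Let $B$ have graph $\{(z,w):z\ge\psi,\ w\le0,\ w(z-\psi)=0\}$. It is local, and $J_{\lambda B}v=\max\{v,\psi\}$. Problem (4.1) says that $(z,-g)\in S_e(A,B)$, so Theorem 3.5 gives the following.

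**Corollary 4.1.** *If (4.1) has a solution $(z,g)$, then Rule I with $\sigma=1$ and $L=L_p$ gives*
$$\|z_n-z\|\le C_p\big(\|g\|\,n^{-\gamma}+\|z_0-z\|\,n^{-2}\big).$$

The constant does not depend on $T$ or on the measure space. In particular, it is independent of the mesh in a discretized problem.

### 4.2 Application to Hammerstein equations

Consider the equation $f\in v+KFv$, where $K$ is m-accretive and $F$ is local and m-accretive. Iterations using forward steps, under additional assumptions on $K$ and $F$, were studied in [5].

Put $Az=Kz-f$ and $B=F^{-1}$. Then $B$ is local, and it is m-accretive because $J_{\lambda B}x=x-\lambda J_{F/\lambda}(x/\lambda)$. A pair $(z,v)$ lies in $S_e(A,B)$ exactly when $z\in Fv$ and $f\in v+Kz$. The unknown $v$ is thus the multiplier, and Theorem 3.8 applies.

**Corollary 4.2.** *If $f\in v+KFv$ is solvable, then the sequence $\{w_n\}$ of Rule II converges strongly to a solution.*

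## 5. Examples

### 5.1 Sharpness of the exponent

We show that $\gamma$ cannot be increased on the class of problems in the last assertion of Theorem 3.5. Let $X=L^p(0,2)$. Let $B$ be the local m-accretive mapping with graph

$$\{(z,w):z=0\text{ on }(1,2),\ w=0\text{ on }(0,1)\}.$$

**Theorem 5.1.** *Consider a deterministic method that knows $B$, makes $N\ge1$ queries $(\lambda_i,v_i)$, receives for each some $y_i\in(I+\lambda_iA)^{-1}v_i$, and outputs $\bar z$. There are a mapping $A$ and a point $(z^*,w^*)\in S_e(A,B)$ such that every $I+\lambda A$ is onto, (3.5) holds with $\sigma=1$, $\|z^*\|\le1$, $\|w^*\|\le1$, and some admissible answers lead to*
$$\|\bar z-z^*\|\ge2^{-p}N^{-\gamma}.$$

**Proof.** We use unit vectors $e_1,\dots,e_{2N}$, each of constant modulus on its support, where the supports are fixed disjoint subintervals of $(0,1)$. We also use unit vectors $\xi_1,\dots,\xi_N$ supported in $(1,2)$. For $p\ge2$ these are of the same type as the $e_i$. For $p<2$ they take the values $\pm1$ on $(1,2)$ and are mutually orthogonal. In both cases

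$$\langle\xi_k,j\xi_i\rangle=\delta_{ik},\qquad\Big\|\sum_i\xi_i\Big\|\le N^{1/\max\{p,2\}}.$$

Put $\tau=N^{-1/\max\{p,2\}}$ and $s=\tau/(2^{p+1}N)$. On receiving $v_i$, use Lemma 2.6 to choose the signs of $e_i$ and $\xi_i$ so that both are orthogonal to $v_1,\dots,v_i$ and $\xi_1,\dots,\xi_{i-1}$. Answer with

$$y_i=2s\sum_{k<i}e_k+se_i+s\xi_i .$$

At the end, choose $e_{N+1},\dots,e_{2N}$ orthogonal to $v_1,\dots,v_N$ and $\bar z$. Set $z^*=2s\sum_ke_k$ and $w^*=\tau\sum_i\xi_i$, and let $Gph(A)$ consist of all pairs satisfying (3.5) with $\sigma=1$. Then $Az^*=X$, so the range condition holds and $(z^*,w^*)\in S_e(A,B)$. Both norm bounds are immediate.

By construction $\langle v_i,j(y_i-z^*)\rangle=0$ and $\langle y_i,j(y_i-z^*)\rangle=-s^p+s^p=0$. Hence $a_i=(v_i-y_i)/\lambda_i$ satisfies

$$\langle a_i+w^*,j(y_i-z^*)\rangle=\tau s^{p-1}=2N(2s)^p\ge\|y_i-z^*\|^p,$$

so the answers are admissible. Finally, let $h=2s\sum_{k>N}e_k$. Then $\langle z^*-\bar z,jh\rangle=\|h\|^p$, and therefore $\|z^*-\bar z\|\ge\|h\|=2^{-p}N^{-\gamma}$. $\square$

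### 5.2 Pairs without a local mapping

For $p\ne2$, Theorem 3.8 has no analogue for arbitrary pairs. We first show that the convexity of $S_e(A,B)$, known in Hilbert spaces [3,10], does survive.

**Proposition 5.2.** *For all m-accretive $A,B$ in $L^p$, $1<p<\infty$, the set $S_e(A,B)$ is closed and convex.*

**Proof.** Closedness follows from Lemma 2.3, so it suffices to treat midpoints. Let $(z\pm d,w\pm e)\in S_e(A,B)$. The accretivity of $A$ and $B$ gives $\langle e,jd\rangle=0$. For $h\in X$ write

$$P(h)=j(d+h)-j(d-h),\qquad Q(h)=j(d+h)+j(d-h)-2jd .$$

Where $d=0$ we have $Q(h)=0$. Elsewhere $|Q(h)|\le\min\{1,C_p|h|/|d|\}\,|P(h)|$. The first bound holds because $j$ is increasing, and the second follows from Taylor's formula on $\{|h|\le|d|/2\}$, taking $C_p\ge2$.

Define $N(h)=|e|\min\{1,C_p|h|/|d|\}\operatorname{sign}h$ where $d\ne0$, and $N(h)=0$ elsewhere. This mapping is continuous and accretive. By Lemma 2.3 there is $h$ such that $w-h-N(h)\in B(z+h)$. Apply (1.1) to this graph point and each of $(z\pm d,w\pm e)$, and add. We get

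$$\langle h+N(h),P(h)\rangle\le\langle e,Q(h)\rangle\le\langle N(h),P(h)\rangle .$$

Since $hP(h)>0$ wherever $h\ne0$, it follows that $h=0$ and $w\in Bz$. The same argument gives $-w\in Az$. $\square$

From now on let $p\ne2$. Fix an integer $m\ge2$, and partition a probability space into four sets of measures $\frac{m-1}{2m},\frac{m-1}{2m},\frac1{2m},\frac1{2m}$. Let $d$ and $e$ be the functions whose values on these sets are

$$d=c\,(1,-1,\theta,-\theta),\qquad e=(1,1,-1,-1),$$

where $\theta=(m-1)^{1/(p-2)}$ and $c>0$ is chosen so that $\|d\|=1$. Put $\zeta=(p-1)|d|^{p-2}e$. Then

$$\int jd=\int\zeta=\langle e,jd\rangle=\langle d,\zeta\rangle=0,\qquad\|e-\mathbf 1\|=2m^{-1/p}. \tag{5.1}$$

Define $Mx=x-\langle x,jd\rangle d$ and $Sx=\langle x,jd\rangle e-\langle x,\zeta\rangle d$.

**Lemma 5.3.** *There is $K\ge1$, depending only on $p$ and $m$, such that $KM+S$ and $KM-S$ are accretive.*

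**Proof.** We must show that $|\langle Sx,jx\rangle|\le K\langle Mx,jx\rangle$. By homogeneity and continuity we may assume that $x=d+h$ with $\langle h,jd\rangle=0$. Let $\phi(t)=t(1+t)^{p-2}$, an increasing function on $[0,\infty)$. The function $d$ has finitely many values, all nonzero. Comparing orders as $h\to0$ and $|h|\to\infty$, we obtain the pointwise bounds

$$h(jx-jd)\ge c'|h|\phi(|h|),\qquad|jx-jd|\le C\phi(|h|),$$
$$\big|jx-jd-(p-1)|d|^{p-2}h\big|\le C|h|\phi(|h|),$$

with positive constants depending only on $p$ and $m$. The first gives $\langle Mx,jx\rangle\ge c'\int|h|\phi(|h|)$. By (5.1), $Sx=e-\langle h,\zeta\rangle d$ and

$$\langle Sx,jx\rangle=\big\langle e,\,jx-jd-(p-1)|d|^{p-2}h\big\rangle-\langle h,\zeta\rangle\langle d,jx-jd\rangle .$$

Its modulus is at most $C\int|h|\phi(|h|)+C\int|h|\cdot\int\phi(|h|)$. By Chebyshev's inequality for similarly ordered functions, the last product is at most $\int|h|\phi(|h|)$. $\square$

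Identify $L^p(0,1)$ isometrically with the $\ell_p$-sum of the spaces $L^p(\Omega_k)$, $k\ge1$, where each $\Omega_k$ is a copy of $(0,1)$. Choose $m_k$ with $2km_k^{-1/p}\le2^{-k}$, and let $K_k$ be the constant of Lemma 5.3. On the $k$-th block we use either the *plain* pair

$$A_kx=k2^kK_kx+k\mathbf 1,\qquad B_kx=k2^kK_kx-k\mathbf 1,$$

or, for some partition as above with $m=m_k$, the *refined* pair

$$A_kx=k2^k(K_kM-S)x+k\mathbf 1,\qquad B_kx=k2^k(K_kM+S)x-k\mathbf 1 .$$

These pairs have three properties.

(a) They agree at every $x$ with $\langle x,jd\rangle=\langle x,\zeta\rangle=0$, in particular at the constants. By (5.1) and Lemma 2.6, the partition can be chosen so that they agree on any prescribed finite set.

(b) For the plain pair, the only zero of $A_k+B_k$ is $0$, and its multiplier is $-k\mathbf 1$.

(c) For the refined pair, $2^{-k}d$ is a zero, and its multiplier $k(e-\mathbf 1)$ has norm at most $2^{-k}$.

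Each block mapping is m-accretive and vanishes at a constant of modulus at most $2^{-k}$. The block resolvents therefore preserve $p$-summability. So, for every choice of pairs, the direct sums $A$ and $B$ on their natural domains are affine, single-valued and m-accretive.

A *deterministic resolvent method* chooses at step $n$ one of the two mappings, a parameter $\lambda>0$ and a vector. It receives the value of that resolvent and outputs a pair $(z_n,w_n)$. Its choices and outputs may be arbitrary functions of the answers received so far.

**Theorem 5.4.** *Let $1<p<\infty$, $p\ne2$. For every deterministic resolvent method in $L^p(0,1)$ there are affine m-accretive mappings $A,B$ with $S_e(A,B)\ne\emptyset$ such that $\{(z_n,w_n)\}$ is unbounded or has no weak cluster point in $S_e(A,B)$.*

**Proof.** Start with all blocks plain, and answer each query with the current mappings. After the $n$-th output, let $k<l$ be the two smallest indices of plain blocks. Refine block $l$. If the mean of $w_n$ on $\Omega_k$ is at most $-k/2$, refine block $k$ as well. By (a), each refinement can be made without changing the mappings at any answer given so far. Hence all answers are also correct for the final pair $A,B$.

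Suppose that the test on the mean succeeds infinitely often. Then $k\to\infty$, so $\{w_n\}$ is unbounded. Every block is eventually refined, and $S_e(A,B)\ne\emptyset$ by (c).

Otherwise one block $k$ stays plain and all the others are refined. By (b) and (c), $S_e(A,B)$ is nonempty, and each of its multipliers has mean $-k$ on $\Omega_k$. The mean of $w_n$ there exceeds $-k/2$ for all large $n$, so no weak cluster point lies in $S_e(A,B)$. $\square$

Call a method *symmetric* if every vector it queries or outputs is fixed by each surjective linear isometry that fixes all earlier queries and answers. This covers every method started and anchored at $0$ that is built from resolvents, $j$, $j^{-1}$ and linear combinations with arbitrary adaptive coefficients. Examples are the Douglas–Rachford method, backward-backward splitting, and their Halpern and inertial variants.

**Theorem 5.5.** *Let $X$ be $L^p(0,1)$ or $\ell_p$, with $1<p<\infty$ and $p\ne2$. There is a pair of affine m-accretive mappings whose sum has exactly one zero $v\ne0$, such that every symmetric method satisfies $\langle z_n,jv\rangle=0$ for all $n$. In particular, $\|z_n-v\|\ge\|v\|$ and $v$ is not a weak cluster point of $\{z_n\}$.*

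**Proof.** For $\ell_p$, let $\Omega_k$ consist of $2m_k$ equally likely points. Refine all blocks, with functions $d_k$ and $e_k$. Put $v=(2^{-k}d_k)_k$ and $\Pi x=\langle x,jv\rangle v/\|v\|^p$. Since $\|\Pi\|=1$, the mapping $A'=A+I-\Pi$ is m-accretive by Lemma 2.3. By (c), $v$ is a zero of $A'+B$.

Let $z$ be any zero. The numbers $\langle(A+B)z,jz\rangle$ and $\langle z-\Pi z,jz\rangle$ are nonnegative and have sum $0$. Thus $\langle\Pi z,jz\rangle=\|z\|^p$, and strict convexity gives $z=\Pi z=tv$ for some $t$. The blocks of $Bz$ are then $k(te_k-\mathbf 1)$, and these are $p$-summable only for $t=1$. So the zero is unique.

Let $Y$ be the space of vectors that are constant on each block. By (5.1), $jv$ annihilates $Y$. By (a), the resolvents of $A'$ and $B$ map $Y$ into itself. Also, $Y$ is the common fixed space of the isometries induced by measure-preserving bijections of the individual sets $\Omega_k$. By induction, all queries, answers and outputs of a symmetric method lie in $Y$. $\square$

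## 6. Conclusion

For solvable pairs of m-accretive mappings of which one is local, strong convergence to the extended solution set holds in every $L^p$, $1<p<\infty$. If the other mapping is strongly accretive, the error is $O(n^{-\gamma})$, which is the Hilbert space rate for all $p\ge2$. For arbitrary pairs in $L^p(0,1)$, $p\ne2$, no deterministic resolvent method reproduces the conclusion of [20, Theorem 3.6].

Two questions are not settled here. The mapping in Theorem 5.1 is accretive only at the solution, so we have not proved that $\gamma$ is optimal on the smaller class of m-accretive mappings. Theorem 5.4 concerns the zero together with its multiplier, and we do not decide whether a nonsymmetric method can always find the zero alone in $L^p(0,1)$.
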